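# Bucket Brigade Convergence by a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Westerdale proved that the bucket brigade on a strongly connected finite Markov chain converges in probability as its constant step size goes to zero, provided total cash is held constant and payoffs are scaled by the step size. He asked for a simpler proof. This essay gives a short proof of his full theorem. One inequality, valid along every sequence of states, bounds the error in terms of how far the local transition frequencies stray from their long run values. The ergodic theorem does the rest. We need no mixing time, Poisson equation, martingale, or differential equation, and the chain may be periodic.

## More Detailed Abstract

Fix a strongly connected finite Markov chain, its payoffs, and the total amount of cash. Run the bucket brigade that conserves this total and scales excess payoffs by the step size. Let $\mathbf u$ be the equilibrium cash vector, and let $r$ and $q$ be positive numbers.

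We show that every sufficiently small step size has two properties, whatever the starting state and however the cash is divided at the start. First, with probability 1, the proportion of time that the cash vector spends farther than $r$ from $\mathbf u$ has upper limit at most $q$. This is Westerdale's theorem. Second, the probability that it is farther than $r$ from $\mathbf u$ at time $n$ has upper limit at most $q$.

## 1 Basic Definitions

### 1.1 Introduction

Holland's bucket brigade [5] estimates the values of states by passing cash backward along the transitions that a system takes. Westerdale [11, Theorem 1] proved that it converges on Markov chains. The probability in his theorem is a long run proportion of time along a single run (see his Lemma 32 and footnote 10). His proof groups steps into epochs and epochs into eras. It compares an era with a matrix exponential, sorts eras into good and bad, and dominates the error by an auxiliary chain on the integers.

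The bucket brigade is also a linear stochastic approximation, and the simplest proofs I know of related results come from that subject. Srikant and Ying [10] condition on the state one mixing time in the past. Mitra [8] simplifies that approach by an induction on second moments. On a finite chain, both rely on aperiodicity. Haque and Maguluri [4] admit periodic chains by solving a Poisson equation. Chandak [1] gives an elementary treatment of martingale noise with decreasing steps.

The constant step results in [4, 8, 10] bound expected errors. That does not by itself bound a proportion of time in almost every run. One needs a further argument, such as the coupling with a stationary process that Lauand, Kontoyiannis and Meyn [7] construct for aperiodic chains. Here we bound the single run directly, and no moment bound is needed to do so.

The ingredients are old. Freezing the iterate over a short window is the classical averaging method [6]. Our Lemma 3 is a version of Westerdale's epoch estimate (his Lemma 19), and he too takes the logarithm of the error. Adding logarithms of norms over blocks goes back at least to Furstenberg and Kesten [2]. Györfi and Walk [3] studied constant step sizes under ergodicity alone, for linear regression. What I offer is the combination in Lemma 4, which replaces the whole stability argument by a telescoping sum.

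The proof occupies sections 2 and 3. It uses no lemma of [11].

### 1.2 The Chain and the Cash

Vectors are real row vectors with $N>1$ entries. The vector $\mathbf e$ consists of ones, and $\mathbf e_i$ is the $i$'th unit vector. We write $|\mathbf x|$ for Euclidean length and $\|\mathbf x\|$ for the maximum norm used in [11]. Thus $\|\mathbf x\|\le|\mathbf x|$.

The chain $s_0,s_1,s_2,\dots$ has $N$ states and transition matrix $P$. A transition $i\to j$ is *legal* if $P_{ij}>0$. The chain is *strongly connected*: legal transitions lead from any state to any other. So it has a unique invariant distribution $\tilde{\mathbf p}$, whose entries are all positive. We define
$$D=\operatorname{diag}(\tilde{\mathbf p}),\qquad F=DP .$$
The $k$'th row and the $k$'th column of $F$ both sum to $\tilde p_k$.

State $i$ has payoff $m_i$ and *excess payoff* $a_i=m_i-\bar m$, where $\bar m=\tilde{\mathbf p}\mathbf m^\top$. We fix any probability vector $\mathbf w$ and define the *change vector*
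$$\eta(\mathbf x,i,j)=x_j(\mathbf e_i-\mathbf e_j)+a_j(\mathbf e_j-\mathbf w).$$
The bucket brigade with step size $\varepsilon$ is the recursion
$$\mathbf x^{(n+1)}=\mathbf x^{(n)}+\varepsilon\,\eta(\mathbf x^{(n)},s_n,s_{n+1}). \tag{1}$$
So on transition $i\to j$, state $j$ pays proportion $\varepsilon$ of its cash to state $i$. It also receives $\varepsilon a_j$, which is charged to the states in the proportions $\mathbf w$.

The entries of $\eta$ sum to zero. We fix the total cash $\tau$, so the cash vector stays in the hyperplane
$$H=\{\mathbf x:\ \mathbf x\mathbf e^\top=\tau\}.$$

## 2 Convergence of the Deterministic Bucket Brigade

The deterministic bucket brigade replaces the change vector by its average
$$\bar\eta(\mathbf x)=\sum_{ij}F_{ij}\,\eta(\mathbf x,i,j).$$
Using the row and column sums of $F$, and $\tilde{\mathbf p}\mathbf a^\top=0$, we get
$$\bar\eta(\mathbf x)^\top=(F-D)\,\mathbf x^\top+D\mathbf a^\top . \tag{2}$$

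**Lemma 1.** *There is exactly one $\mathbf u\in H$ with $\bar\eta(\mathbf u)=0$. There is a number $\lambda\in(0,1]$, depending only on $P$, such that for all $\mathbf x\in H$ and $0\le h\le1$,*
$$|\mathbf x+h\bar\eta(\mathbf x)-\mathbf u|\le(1-\lambda h)\,|\mathbf x-\mathbf u| .$$

**Proof:** The affine map $G(\mathbf x)=\mathbf x+\bar\eta(\mathbf x)$ takes $H$ into $H$. By (2), its linear part is $Q=I-D+F$. This matrix is non-negative, and its rows and columns sum to 1. So by convexity,
$$|Q\mathbf y^\top|^2=\sum_k\Big(\sum_jQ_{kj}y_j\Big)^2\le\sum_{kj}Q_{kj}y_j^2=|\mathbf y|^2 .$$
Since $Q_{kk}>0$, equality requires $y_j=y_k$ for every legal transition $k\to j$. It therefore requires $\mathbf y$ to be constant.

A unit vector whose entries sum to zero is not constant. By compactness, the maximum of $|Q\mathbf y^\top|$ over such vectors is $1-\lambda$ with $\lambda>0$. Thus $G$ contracts $H$ by the factor $1-\lambda$, and it has a unique fixed point $\mathbf u$. Finally, apply the triangle inequality to
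$$\mathbf x+h\bar\eta(\mathbf x)-\mathbf u=(1-h)(\mathbf x-\mathbf u)+h\,\big(G(\mathbf x)-G(\mathbf u)\big). \qquad\blacksquare$$

Taking $h=\varepsilon\in(0,1)$ and iterating, we see that the deterministic bucket brigade converges to $\mathbf u$. So $\mathbf u$ is the *equilibrium cash vector* of [11].

## 3 Convergence of the Probabilistic Bucket Brigade

### 3.1 Ergodicity and Wobble

We use the following standard result [9, Theorem 1.10.2].

> **Ergodic Theorem.** Let $X_0,X_1,\dots$ be a strongly connected finite Markov chain with invariant distribution $\boldsymbol\pi$ and any initial distribution. For every real function $f$ on its states, $\frac1T\sum_{n<T}f(X_n)\to\sum_i\pi_if(i)$ with probability 1.

Take a positive integer $L$. The *epoch at time $n$* consists of the $L$ transitions in the string $s_n,\dots,s_{n+L}$. An epoch starts at every time, so epochs overlap. Let $\mathcal F^{(n)}_{ij}$ be the proportion of its transitions that are $i\to j$. Adapting Westerdale's term, we define its *wobble* $W_n$, and we define a bound $\omega_L$ on expected wobble:
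$$W_n=\sum_{ij}\big|\mathcal F^{(n)}_{ij}-F_{ij}\big|,\qquad \omega_L=\max_i\ \mathbb E[\,W_0\mid s_0=i\,].$$

**Lemma 2.** *We have $\omega_L\to0$ as $L\to\infty$. For each $L$, with probability 1,*
$$\lim_{T\to\infty}\frac1T\sum_{n<T}W_n\le\omega_L .$$

**Proof:** The strings $(s_n,\dots,s_{n+L})$ form a Markov chain on the legal strings of $L$ transitions. It is strongly connected, since after one string we can travel to the start of any other and then follow it. Its invariant distribution is $\tilde p_{i_0}P_{i_0i_1}\cdots P_{i_{L-1}i_L}$. So the average of the $W_n$ tends almost surely to $\sum_i\tilde p_i\,\mathbb E[W_0\mid s_0=i]$, which is at most $\omega_L$.

The Ergodic Theorem for strings of one transition says that the long run frequency of $i\to j$ is almost surely $F_{ij}$. So from each starting state, $W_0\to0$ almost surely as $L\to\infty$. Since $0\le W_0\le2$, its expectation also tends to zero. $\blacksquare$

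### 3.2 One Epoch

There is no probability in this subsection or the next. The states $s_0,s_1,\dots$ can be any sequence at all.

Fix a number $K\ge2(1+\|\mathbf u\|+\|\mathbf a\|)$. The vectors $\mathbf e_i-\mathbf e_j$ and $\mathbf e_j-\mathbf w$ have length at most 2, so
$$|\eta(\mathbf x,i,j)|\le K(1+|\mathbf x-\mathbf u|),\qquad |\eta(\mathbf x,i,j)-\eta(\mathbf x',i,j)|\le K|\mathbf x-\mathbf x'| . \tag{3}$$
We define
$$h=\varepsilon L,\qquad d_n=|\mathbf x^{(n)}-\mathbf u|,\qquad b_n=K(W_n+2Kh).$$
An epoch is nearly one deterministic step of size $h$, and $b_n$ measures the discrepancy.

**Lemma 3.** *If $h\le 1/(2K)$, then for every $n$,*
$$d_{n+L}\le(1-\lambda h)\,d_n+h\,b_n(1+d_n).$$

**Proof:** Write $\mathbf x=\mathbf x^{(n)}$, and let $R$ be the largest of the distances $|\mathbf x^{(t)}-\mathbf x|$ for $n\le t\le n+L$. By (3), each of the $L$ jumps has length at most $\varepsilon K(1+d_n+R)$. Hence $R\le hK(1+d_n+R)$, and so $R\le2hK(1+d_n)$.

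Summing (1) over the epoch gives
$$\begin{aligned}
\mathbf x^{(n+L)}-\mathbf x-h\bar\eta(\mathbf x)
={}&\varepsilon\sum_{t=n}^{n+L-1}\big[\eta(\mathbf x^{(t)},s_t,s_{t+1})-\eta(\mathbf x,s_t,s_{t+1})\big]\\
&+h\sum_{ij}\big(\mathcal F^{(n)}_{ij}-F_{ij}\big)\,\eta(\mathbf x,i,j).
\end{aligned}$$
By (3), the right side has length at most
$$hKR+hKW_n(1+d_n)\le h\,b_n(1+d_n).$$
Now use Lemma 1. $\blacksquare$

### 3.3 Adding Up the Epochs

**Lemma 4.** *If $0<h\le1/(2K)$, then for every $T$,*
$$\lambda\sum_{n<T}\frac{d_n}{1+d_n}\ \le\ \sum_{n<T}b_n+\frac1h\sum_{n<L}\log(1+d_n).$$

**Proof:** By $\log t\le t-1$ and Lemma 3,
$$\log(1+d_{n+L})-\log(1+d_n)\ \le\ \frac{d_{n+L}-d_n}{1+d_n}\ \le\ h\,b_n-\lambda h\,\frac{d_n}{1+d_n}.$$
Sum over $n<T$. The left side telescopes to
$$\sum_{n<L}\log(1+d_{T+n})-\sum_{n<L}\log(1+d_n).$$
The first of these sums is non-negative, so we drop it and divide by $h$. $\blacksquare$

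### 3.4 Selecting $L$ and the Step Size

We have bounded accumulated error by accumulated wobble, and long epochs have little wobble on average. It remains to choose the constants. Part (a) below is Theorem 1 of [11].

**Theorem 1.** *Fix a strongly connected finite Markov chain, its payoffs, and the total cash $\tau$. Given $r>0$ and $q>0$, there is an $\varepsilon_0>0$ with the following property. For every step size $0<\varepsilon\le\varepsilon_0$, every probability vector $\mathbf w$, every initial distribution of the chain, and every initial vector $\mathbf x^{(0)}\in H$, the bucket brigade (1) satisfies*

*(a) with probability 1,*
$$\limsup_{T\to\infty}\ \frac1T\,\#\big\{n<T:\ \|\mathbf x^{(n)}-\mathbf u\|>r\big\}\ \le\ q;$$

*(b)*
$$\limsup_{n\to\infty}\ \wp\big[\,\|\mathbf x^{(n)}-\mathbf u\|>r\,\big]\ \le\ q .$$

**Proof:** We may assume $q\le1$. Put $\kappa=qr/(1+r)$. By Lemma 2 we can select $L$ with $K\omega_L\le\lambda\kappa/2$. Put
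$$\varepsilon_0=\frac{\lambda\kappa}{4K^2L}.$$
For $\varepsilon\le\varepsilon_0$ we then have $h\le1/(2K)$ and
$$K(\omega_L+2Kh)\le\lambda\kappa . \tag{4}$$

(a) Divide Lemma 4 by $\lambda T$ and let $T\to\infty$. The sum of logarithms does not depend on $T$, so its contribution vanishes. By Lemma 2 and (4), with probability 1,
$$\limsup_{T\to\infty}\frac1T\sum_{n<T}\frac{d_n}{1+d_n}\le\kappa=q\,\frac r{1+r}.$$
Each time $n$ with $\|\mathbf x^{(n)}-\mathbf u\|>r$ contributes more than $r/(1+r)$ to the sum. This proves (a).

(b) The states $s_0,\dots,s_n$ determine $d_n$, so $\mathbb E d_n$ is finite. Given those states, the expectation of $b_n$ is at most $\lambda\kappa$, by the Markov property and (4). Lemma 3 therefore gives
$$\mathbb E d_{n+L}\le\big(1-\lambda h(1-\kappa)\big)\,\mathbb E d_n+\lambda h\kappa .$$
Iterating along each residue class modulo $L$ yields $\limsup_n\mathbb E d_n\le\kappa/(1-\kappa)\le qr$. Markov's inequality proves (b). $\blacksquare$

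### 3.5 Why Was That Enough?

This subsection is commentary only.

The difficulty in the problem is the product $W_nd_n$ in Lemma 3. Wobble is small on average, but the error is not known to be bounded, and it might be largest just when the wobble is largest. The arguments in [4, 8, 10] control such products by conditioning and taking expectations. Westerdale controls them with his auxiliary chain.

We divided by $1+d_n$ instead. That leaves $W_n$ standing alone, where the Ergodic Theorem applies. It also turns the other side into an upper bound for a difference of logarithms, which telescopes. Westerdale's logarithm is $\log d_n$, which has no lower bound. Ours is $\log(1+d_n)$, and its non-negativity is all the stability we need.

Two other choices saved work. In Euclidean length a single deterministic step already contracts, so we needed no eras. And since an epoch starts at every time, the period of the chain never came up.

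## 4 Extensions

### 4.1 Estimating State Values

The vector $\mathbf c$ of state values is defined by the Cesàro sum $\mathbf c^\top=\sum_{k\ge0}P^k\mathbf a^\top$. By (2), we have $\mathbf a^\top=(I-P)\mathbf u^\top$, so the $n$'th partial sum is $\mathbf u^\top-P^n\mathbf u^\top$. Taking expectations in the Ergodic Theorem shows that the averages of $P^n\mathbf u^\top$ tend to $\bar u\,\mathbf e^\top$, where $\bar u=\tilde{\mathbf p}\mathbf u^\top$. Hence
$$\mathbf c=\mathbf u-\bar u\,\mathbf e,\qquad \mathbf u=\mathbf c+\frac{\tau-\mathbf c\mathbf e^\top}{N}\,\mathbf e . \tag{5}$$

Now suppose payoffs are scaled by a fixed $\delta>0$ rather than by $\varepsilon$. The jump becomes $\varepsilon x_j(\mathbf e_i-\mathbf e_j)+\delta a_j(\mathbf e_j-\mathbf w)$. We recover Corollary 1 of [11].

**Corollary 1.** *Fix $\delta>0$ and $\tau$. Put $\mathbf z^{(n)}=(\varepsilon/\delta)\,\mathbf x^{(n)}$ and $\boldsymbol\gamma^{(n)}=\mathbf z^{(n)}-(\mathbf z^{(n)}\tilde{\mathbf p}^\top)\,\mathbf e$. Then Theorem 1 holds for this bucket brigade with $\|\boldsymbol\gamma^{(n)}-\mathbf c\|$ in place of $\|\mathbf x^{(n)}-\mathbf u\|$.*

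**Proof:** The vectors $\mathbf z^{(n)}$ obey (1) with total cash $\varepsilon\tau/\delta$. By (5), their equilibrium $\mathbf u_\varepsilon$ is bounded for $\varepsilon\le1$. So one $K$, and hence one $\varepsilon_0$, serves for all these totals. Also by (5), we have $\|\boldsymbol\gamma^{(n)}-\mathbf c\|\le2\|\mathbf z^{(n)}-\mathbf u_\varepsilon\|$. Apply Theorem 1 with $r/2$. $\blacksquare$

Westerdale asks whether the unscaled cash vector also stays near its equilibrium when $\delta$ is fixed. In general it does not. Suppose $P_{jj}>0$, $a_j\ne0$ and $\mathbf w\ne\mathbf e_j$. Every transition $j\to j$ moves the cash vector by $\delta a_j(\mathbf e_j-\mathbf w)$, whatever the step size. If $2r$ is less than the norm of this jump, one of its two ends is farther than $r$ from equilibrium. So the proportion of such times almost surely has lower limit at least $F_{jj}/2$.

### 4.2 Payoffs in Place of Excess Payoffs

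Replace $\mathbf a$ by $\mathbf m$ in $\eta$ and in $K$. This changes only the constant term of (2), and the proofs in sections 2 and 3 are unaffected. So for each fixed $\mathbf w$, Theorem 1 holds around the new equilibrium $\hat{\mathbf u}\in H$, which solves
$$(F-D)\,\hat{\mathbf u}^\top+D\mathbf m^\top=\bar m\,\mathbf w^\top .$$
Substituting $\mathbf u$ makes the left side $\bar m\,\tilde{\mathbf p}^\top$. Thus $\hat{\mathbf u}=\mathbf u$ exactly when $\bar m=0$ or $\mathbf w=\tilde{\mathbf p}$, as Westerdale found.

## 5 So Where Does That Leave Us?

Westerdale's theorem follows from a contraction, an estimate for one epoch, and a telescoping sum. In part (a), randomness enters only through Lemma 2.

The argument does not give the sharp dependence of the error on the step size. For that, the Poisson equation method [4] remains the right tool, and it gives a limiting mean square error of order $\varepsilon$. We have also kept both $P$ and the total cash constant, so we make no claim about adapting systems or about bucket brigades whose total cash wanders.

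## References

[1] S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595, 2026.

[2] H. Furstenberg and H. Kesten. Products of random matrices. *Annals of Mathematical Statistics*, 31:457–469, 1960.

[3] L. Györfi and H. Walk. On the averaged stochastic approximation for linear regression. *SIAM Journal on Control and Optimization*, 34:31–61, 1996.

[4] S. U. Haque and S. T. Maguluri. Stochastic approximation with unbounded Markovian noise: a general-purpose theorem. arXiv:2410.21704, 2024.

[5] J. H. Holland. Properties of the bucket brigade algorithm. In *Proceedings of the First International Conference on Genetic Algorithms*, 1985.

[6] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, second edition. Springer, New York, 2003.

[7] C. K. Lauand, I. Kontoyiannis and S. Meyn. The case for and against fixed step-size: stochastic approximation algorithms in optimization and machine learning. arXiv:2309.02944, version of September 2025.

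[8] A. Mitra. A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476, 2024.

[9] J. R. Norris. *Markov Chains*. Cambridge University Press, Cambridge, 1997.

[10] R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. In *Proceedings of the Conference on Learning Theory*, 2019. arXiv:1902.00923.

[11] T. Westerdale. *Bucket Brigade Convergence on Markov Chains*. Technical report, June 9, 2022. https://titan.dcs.bbk.ac.uk/~tom/convergence.pdf
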